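# Optimized Substructure Discovery in Ordered Trees: Single-Exponential Time with a Conditionally Optimal Base

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for a labeled ordered tree with at most $k$ nodes that best separates the positive from the negative documents of a collection. For documents of total size $N$ and branching factor $b$, Abe, Kawasoe, Asai, Arimura and Arikawa gave the time bound $O(k^{k+1}b^kN)$. Assuming that $b$ or the alphabet size $\sigma$ is bounded, we prove the bound $O(k^2\lambda^{k+1}N)$, where $\lambda=\lambda(b,\sigma)$ is a growth constant of the document class. It equals $b^b/(b-1)^{b-1}$ when $\sigma\ge b$, is strictly smaller when $\sigma<b$, and equals $4\sigma$ for unbounded branching. We then show that, for every such pair with $b\ge2$, no algorithm has a smaller base unless CNF satisfiability with clauses of unrestricted width can be decided in time $(2-\delta)^n$ times a polynomial. This holds for two documents, and with any polynomial dependence on $N$. For fixed $k\ge3$ we also prove the bound $O(b^{k-2}N)$. Over unbounded alphabets, its exponent is optimal under the same assumption.

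## 1 Introduction

Web pages, XML archives and parsed texts carry much of their information in the way their parts are nested. When such documents fall into two classes, a small substructure that is common in one class and rare in the other gives a readable account of the difference. Exact search for the best substructure is linear in the amount of data when the other parameters are fixed, but its cost rises quickly with the size of the substructure. This paper asks how quickly it has to rise.

### Ordered Trees

Documents and patterns are rooted trees with labeled nodes and ordered children. A pattern occurs in a document if it is isomorphic to a connected set of document nodes. An occurrence may therefore skip siblings, but not generations. We describe a class of documents by the largest number $b$ of children of a node and the number $\sigma$ of available labels.

### Optimized Pattern Discovery

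Each pattern divides a collection into the documents that contain it and those that do not. The division is scored by an impurity measure, such as classification error, entropy or the Gini index. The task is to find a pattern of size at most $k$ with the best score. Abe *et al.* [1] solved it with their algorithm OPTT, whose running time they bounded by $O(k^{k+1}b^kN)$ on documents with $N$ nodes in total [1, Theorem 3].

### Main Results

Let $b\ge2$, and suppose that $b$ or $\sigma$ is finite. We define $\lambda(b,\sigma)$ as the exponential growth rate of the number of different patterns that can occur at the root of one document. Put

$$\beta_b=\frac{b^b}{(b-1)^{b-1}}<eb,\qquad \gamma_b=\min_{x>0}\frac{1+x+\dots+x^b}{x}\le4 .$$

The growth rate takes the following values.

| Documents | $\lambda(b,\sigma)$ |
|---|---|
| finite $b$, $\sigma\ge b$ (the setting of [1]) | $\beta_b$, which is $4$ for $b=2$ |
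| finite $b$, $\sigma=1$ | $\gamma_b$, which is $3$ for $b=2$ |
| unbounded $b$, finite $\sigma$ | $4\sigma$ |
| $1<\sigma<b<\infty$ | at most $\min\{\sigma\gamma_b,\ \beta_b-(b-\sigma)(b-1)/\beta_b\}$ |

In Section 3 we show that an optimal pattern can be found in $O(k^2\lambda^{k+1}N)$ time and $O(kN)$ space. For finite $b$ and any alphabet, the time is also $O(\beta_b^{k-1}N)$, and it is $O(e^kb^{k-2}N)$ for $k\ge2$. A further exponential factor is saved when the individual documents are small. These bounds are unconditional.

In Section 4 we give matching lower bounds under CNF-SETH. This is the hypothesis that CNF formulas with $n$ variables and $m$ clauses of *unrestricted width* cannot be decided in time $2^{(1-\delta)n}(n+m)^{O(1)}$ for any $\delta>0$. Under it, the following running times are impossible for every $\delta>0$:

- $(\lambda(b,\sigma)-\delta)^kN^{O(1)}$, for each pair $(b,\sigma)$ as above;
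- $O(\beta_b^kN^{1-\delta})+N^{O(1)}$, for each finite $b\ge2$ and an unbounded alphabet;
- $O(b^{k-2-\delta}N)$, for each fixed $k\ge3$ and an unbounded alphabet.

All three statements hold already for one positive and one negative document. Thus, under CNF-SETH, $\lambda(b,\sigma)$ is the optimal base for the problem.

### Related Works

OPTT combines the rightmost expansion of Asai *et al.* [2] and Zaki [20] with the pruning rule of Morishita and Sese [13]. Our algorithm is the same expansion with a routine change of implementation. Our contributions are its analysis and the lower bounds.

Two bounds without the factor $k^k$ follow from known tools. Wasa *et al.* [19] list the $k$-node subtrees of a tree with constant delay, and the classical count of $b$-ary trees then gives time $\beta_b^kk^{O(1)}N$. Testing every possible pattern gives time $(\sigma\gamma_b)^kk^{O(1)}N$. We do not claim these two bases as new. Our base is never larger than either of them. It is smaller than the first whenever $\sigma<b$, and smaller than both for $(b,\sigma)=(3,2)$, for example. We know of no earlier lower bound that matches the base of an algorithm for this problem.

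For patterns of unbounded size, Abe *et al.* [1] proved that maximum agreement is NP-hard to approximate within $770/767-\varepsilon$. Their reduction gives $2-\varepsilon$ when combined with the result of Feldman *et al.* [6] on monomials. Staworko and Wieczorek [18] proved that finding a consistent twig query is NP-hard with a single negative example. As in their proof, we let one negative document stand for all the ways of falsifying a formula. Komoto *et al.* [9] study the enumeration complexity of closed and maximal frequent trees. These results do not determine the dependence on $k$.

The choice of hypothesis matters. Subexponential algorithms for satisfiability at every *fixed* clause width were reported in 2026 [5, 8, 14], so a reduction from fixed-width formulas would give no evidence of hardness. Those algorithms do not cover unrestricted width [10, Section 1.3], and to our knowledge CNF-SETH remains open. We reduce from a problem that is more general than CNF satisfiability, and state each reduction as an unconditional implication.

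The reductions use three known ideas. They are the grouping of variables for tight bases, as in Lokshtanov *et al.* [11], the splitting of variables of Pătraşcu and Williams [15], and the width reduction of Schuler [17] (see also [4, 10, 16]).

## 2 Preliminaries

### 2.1 Labeled Ordered Trees

All trees are finite, rooted and ordered, and have positive integer labels. The size $|T|$ is the number of nodes. Depth and height count edges. We write $\pi^p(x)$ for the $p$-th ancestor of a node $x$, with $\pi^0(x)=x$. The *last node* of a tree is its last node in preorder.

A *piece* of a tree $D$ is a nonempty connected set of nodes, with the labels and order inherited from $D$. A *top piece* is a piece that contains the root. A pattern *occurs* in $D$ if it is isomorphic to a piece of $D$, and it *occurs at the root* if it is isomorphic to a top piece. This is the matching relation of [1]. The empty pattern $\bot$ occurs in every tree.

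Let $\mathcal D(b,\sigma)$ be the class of trees with at most $b$ children per node and with labels at most $\sigma$. We call $(b,\sigma)$ *admissible* if $2\le b\le\infty$, $1\le\sigma\le\infty$, and at least one of the two is finite. For an admissible pair, let $\rho(s)$ be the largest number of nonisomorphic patterns of size $s$ that occur at the root of one tree of $\mathcal D(b,\sigma)$. Put $\rho(0)=1$.

*Example 1.* The complete binary tree of height two has five top pieces of size three. If all labels are equal, they form only two patterns: a path, and a root with two leaves. If elder children are labeled $1$ and younger children $2$, they form five patterns.

We use a classical counting result [7, Section VII.3]. Given a series $\phi(x)=\sum_c\phi_cx^c$ with nonnegative coefficients and $\phi_0>0$, give a node with $c$ children the weight $\phi_c$. Give a tree the product of its node weights. The total weight of the unlabeled ordered trees of size $s$ is

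$$a_s(\phi)=\frac1s\,[x^{s-1}]\,\phi(x)^s. \tag{1}$$

For $\phi=(1+x)^b$, $\phi=1+x+\dots+x^b$ and $\phi=1/(1-x)$, the limit of $a_s(\phi)^{1/s}$ is $\beta_b$, $\gamma_b$ and $\gamma_\infty=4$, respectively.

### 2.2 Optimized Pattern Discovery

A *sample* is a list of documents, of which $N_1$ are positive and $N_0$ are negative. It has $N$ nodes in total, and its largest document has $N_{\max}$ nodes.

An *impurity function* is a concave function $\psi:[0,1]\to\mathbf R$ with $\psi(0)=\psi(1)=0$ and with a positive maximum at $1/2$. A group of $u$ positive and $v$ negative documents has cost
$$\mathrm{cost}(u,v)=(u+v)\,\psi\!\left(\frac{u}{u+v}\right),\qquad \mathrm{cost}(0,0)=0 .$$
If a pattern $T$ occurs in $M_1$ positive and $M_0$ negative documents, its score is
$$Obj(T)=\mathrm{cost}(M_1,M_0)+\mathrm{cost}(N_1-M_1,\,N_0-M_0).$$

**OPTIMIZED PATTERN DISCOVERY**
**Given:** A sample and an integer $k\ge1$.
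**Problem:** Find a pattern of size at most $k$ that minimizes $Obj$.

Throughout, $\psi$ is an arbitrary fixed impurity function. We work on a word RAM, assume that labels are numbered within $\{1,\dots,O(N)\}$, and charge constant time for evaluating and comparing scores.

## 3 Mining Algorithms

This section first determines how many patterns can occur at one node. It then bounds the cost of rightmost expansion in terms of that number.

### 3.1 The Growth Rate of Ordered Tree Patterns

**Lemma 1.** *For every admissible pair, the limit $\lambda=\lambda(b,\sigma)=\lim_s\rho(s)^{1/s}$ exists, and $\rho(s)\le\lambda^{s+1}$ for all $s$. Moreover:*

1. *For finite $b$, we have $\lambda\le\beta_b$, with equality if $\sigma\ge b$.*
2. *For finite $\sigma$, we have $\lambda\le\sigma\gamma_b$, with equality if $\sigma=1$ or $b=\infty$.*
3. *For $\sigma<b<\infty$, we have $\lambda\le\beta_b-(b-\sigma)(b-1)/\beta_b$.*

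*In particular, $3\le\lambda<\infty$.*

*Proof.* Placing two trees, either of which may be empty, below a new root gives $\rho(s+s'+1)\ge\rho(s)\rho(s')$. So the sequence $j\mapsto\rho(j-1)$ is supermultiplicative. By Fekete's lemma, $\rho(s)^{1/(s+1)}$ converges to its supremum. The supremum is finite by the counts that follow.

(1) A top piece is specified by choosing, at each of its nodes, a subset of at most $b$ child positions. Hence $\rho(s)\le a_s((1+x)^b)$. If $\sigma\ge b$, take the complete $b$-ary tree of height $s-1$ and label every $i$-th child by $i$. Distinct top pieces are then nonisomorphic, so equality holds.

(2) A pattern at a given root is specified by its shape and its $s-1$ other labels. Hence $\rho(s)\le\sigma^{s-1}a_s(\sum_{c\le b}x^c)$. For $\sigma=1$ and finite $b$, the complete $b$-ary tree attains this bound. For $b=\infty$, it is attained by the complete tree of height $s-1$ in which the children of every inner node spell $(1\,2\cdots\sigma)^s$. By monotonicity, we always have $\lambda\ge\lambda(2,1)=3$.

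(3) Let $W\in\mathcal D(b,\sigma)$. Adding leaves destroys no pattern, so we may assume that every inner node has exactly $b$ children. Call a top piece *reduced* if each of its non-root leaves that has no sibling in the piece is the eldest child with that label of its parent in $W$. Moving such leaves to the left turns any top piece into an isomorphic reduced one.

Put $y=1/(b-1)$, $\Delta=(b-\sigma)(b-1)/\beta_b$ and $x=1/(\beta_b-\Delta)$. We have $(1+y)^b=\beta_by$. Since $\beta_b\ge e(b-1)$, we also have $\Delta\le(b-1)/e$, and so $0<x\le y$.

Let $G_v$ be the sum of $x^{|X|}$ over the reduced top pieces $X$ of the subtree rooted at $v$. We show by induction that $G_v\le y$. For a leaf, $G_v=x$. At an inner node, at least $b-\sigma$ of the two-node top pieces are not reduced. Therefore
$$G_v\le x\bigl((1+y)^b-(b-\sigma)x\bigr)=xy\,(\beta_b-\Delta\beta_bx)\le xy\,(\beta_b-\Delta)=y,$$
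where we used $\beta_bx\ge1$. It follows that $\rho(s)\le yx^{-s}$. □

For example, $\lambda(3,2)<6.46$, while $\beta_3=6.75$ and $2\gamma_3>7.2$.

The rate $\beta_b$ is approached only in large documents. The next lemma quantifies this.

**Lemma 2.** *Let $2\le b<\infty$, and let $D$ have at most $L$ nodes and at most $b$ children per node. Put $\varepsilon=1/(4\log_b^2(bL))$. Then $D$ has at most $(\beta_be^{-\varepsilon})^j/(b-1)$ top pieces of size $j$.*

*Proof.* Put $y=1/(b-1)$ and $x=e^{\varepsilon}/\beta_b$. Let $A$ be the empty tree, or the subtree formed by a node of $D$ and all its descendants. Let $G(A)$ be the sum of $x^{|X|}$ over the top pieces $X$ of $A$, and define
$$u(A)=b\ln\frac{1+y}{1+G(A)},\qquad \mu(A)=(b-1)|A|+1,\qquad h(\mu)=\frac1{1+2\log_b\mu}.$$
The function $h$ is convex on $[1,\infty)$. We prove by induction that $u(A)\ge h(\mu(A))$. For the empty tree, $u(A)=-b\ln(1-1/b)\ge1=h(1)$.

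Let $A$ be nonempty, and let $A_1,\dots,A_b$ be the subtrees below its root, padded with empty trees. Then
$$G(A)=x\prod_i(1+G(A_i)),\qquad \mu(A)=\sum_i\mu(A_i).$$
Put $\eta=2\log_b\mu(A)$. Since $b\le\mu(A)\le bL$, we have $\eta\ge2$ and $\varepsilon\le1/\eta^2$. Let $\bar u$ be the mean of the $u(A_i)$. By induction and Jensen's inequality, $\bar u\ge h(\mu(A)/b)=1/(\eta-1)$. Hence $t=\bar u-\varepsilon$ satisfies $t\ge1/\eta$.

Now $G(A)=x(1+y)^be^{-\bar u}=ye^{-t}$ and $y/(1+y)=1/b$. Thus
$$u(A)=-b\ln\Bigl(1-\frac{1-e^{-t}}b\Bigr)\ge1-e^{-t}\ge\frac t{1+t}\ge\frac1{\eta+1}=h(\mu(A)).$$
This completes the induction. In particular $u(D)>0$, so $G(D)<y$, and there are at most $yx^{-j}$ top pieces of size $j$. □

### 3.2 Expanding Patterns and Occurrence Lists

Let $S$ be a nonempty pattern whose last node $v$ has depth $d$. For $0\le p\le d$, the *$(p,\ell)$-expansion* of $S$ adds a node labeled $\ell$ as the youngest child of $\pi^p(v)$ [2, 20]. Every pattern of size at least two arises in exactly one way as an expansion, namely from the pattern obtained by deleting its last node.

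Let $RMO(S)$ be the set of last nodes of those pieces of the documents that are isomorphic to $S$. The algorithm in Fig. 1 maintains these sets. It reads the possible new labels from the data, so it never generates a pattern without occurrences.

> **Algorithm Mine**
>
> Record $\bot$ as the best pattern. Group the document nodes by label, and call Search on each one-node pattern with its group. Return the best pattern recorded.
>
> **Procedure Search**$(S,RMO(S))$
>
> 1. Count the positive and the negative documents that meet $RMO(S)$. Record $S$ if $Obj(S)$ improves on the best score.
> 2. If $|S|=k$, return.
> 3. For $p=0,\dots,d$, where $d$ is the depth of the last node of $S$:
>    - (a) If $p=0$, let $Y$ be the set of children of the nodes of $RMO(S)$. Otherwise, let $Y$ be the set of younger siblings of the nodes $\pi^{p-1}(x)$ with $x\in RMO(S)$.
>    - (b) Divide $Y$ into nonempty groups $Y_\ell$ by label. For each group, call Search$(T,Y_\ell)$, where $T$ is the $(p,\ell)$-expansion of $S$.

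**Fig. 1.** Depth-first rightmost expansion with grouping by label

Let $R_j$ be the sum of $|RMO(S)|$ over all patterns $S$ of size $j$.

**Lemma 3.** *Mine returns an optimal pattern in time $O(\sum_{j=1}^kjR_j)$ and space $O(kN)$.*

*Proof.* Let $T$ be the $(p,\ell)$-expansion of $S$. The pieces isomorphic to $T$ are exactly those obtained from a piece isomorphic to $S$, say with last node $x$, by adding a suitable node labeled $\ell$. The added node is a child of $x$ if $p=0$, and a younger sibling of $\pi^{p-1}(x)$ otherwise. Hence $Y_\ell=RMO(T)$. By induction, every occurring pattern of size at most $k$ is scored exactly once. A pattern that occurs nowhere has the same score as $\bot$. So the output is optimal.

Step 1 takes time $O(|S|+|RMO(S)|)$ if documents are marked when they are first met. In Step 3, the list of ancestors is moved up one level per round. For $p\ge1$, we compute $Y$ by walking to the right from each ancestor, marking the younger siblings, and stopping at the first node already marked. Between walks, the marked nodes form a suffix of every sibling list, so no node is missed. Thus a round takes time $O(|RMO(S)|+|Y|)$, which is also true for $p=0$. Grouping takes time $O(|Y|)$ with an array indexed by labels. The marks and array entries that were used are cleared before the recursive calls.

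There are at most $|S|$ rounds. Charging $|Y|$ to the lists of the expansions gives the time bound, in which $R_1=N$ covers the initialization. At most $k$ calls are active at once, and each holds $O(N)$ words. □

### 3.3 Theoretical Analysis: The Running Time

**Theorem 1.** *Let $(b,\sigma)$ be admissible. On samples from $\mathcal D(b,\sigma)$, Mine solves the optimized pattern discovery problem in $O(kN)$ space. Its running time satisfies each of the following bounds, with absolute constants:*

1. *$O(k^2\lambda(b,\sigma)^{k+1}N)$;*
2. *$O\Bigl(\beta_b^{k-1}N\cdot\min\Bigl\{1,\ k\exp\Bigl(-\dfrac{k}{4\log_b^2(bN_{\max})}\Bigr)\Bigr\}\Bigr)$, if $b$ is finite;*
3. *$O(e^kb^{k-2}N)$, if $b$ is finite and $k\ge2$.*

*Proof.* The number $R_j$ counts the pairs $(S,x)$ with $|S|=j$ and $x\in RMO(S)$.

(1) The node $x$ and the depth $d<j$ of the last node of $S$ determine the root $\pi^d(x)$ of the occurrence. At most $\rho(j)$ patterns of size $j$ occur there. Hence $R_j\le j\rho(j)N\le j\lambda^{j+1}N$. Since $\lambda\ge3$, the bound follows from Lemma 3.

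(2) Each pair $(S,x)$ comes from a piece of size $j$, and the piece determines the pair. So $R_j$ is at most the number of such pieces. Put $y=1/(b-1)$, and note that $\beta_by=(1+y)^b\le4$. By Eq. (1),
$$jR_j\le N\binom{bj}{j-1}\le N\,\frac{(1+y)^{bj}}{y^{j-1}}=N\beta_b^jy\le4N\beta_b^{j-1}.$$
Applying Lemma 2 below every node, with $L=N_{\max}$, also gives $jR_j\le jNy(\beta_be^{-\varepsilon})^j$. Here $\beta_be^{-\varepsilon}\ge4e^{-1/4}>3$. For both estimates, the sum over $j\le k$ is therefore within a constant factor of its last term.

(3) Fix an unlabeled shape of size $j\ge2$ whose nodes have $c_1,\dots,c_j$ children, where $c_1\ge1$ belongs to the root. At a document node with $d$ children, the number of pieces of this shape is at most
$$\binom d{c_1}\prod_{i\ge2}\binom b{c_i}\le\frac{d\,b^{j-2}}{c_1!\cdots c_j!}.$$
By Eq. (1) with $\phi=e^x$, the sum of $1/(c_1!\cdots c_j!)$ over all shapes is $j^{j-1}/j!$. The sum of $d$ over all document nodes is at most $N$. Thus $jR_j\le(j^j/j!)\,b^{j-2}N\le e^jb^{j-2}N$, and we sum over $j$. □

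## 4 Lower Bounds

We now show what an improvement of Theorem 1 would imply for the following problem.

**MAX-DNF**
**Given:** Formulas $F_0,F_1,\dots,F_q$ in disjunctive normal form over $n$ variables, where $q\ge0$.
**Problem:** Call an assignment *feasible* if it falsifies $F_0$. Find a feasible assignment that satisfies as many of $F_1,\dots,F_q$ as possible, or report that none exists.

We write $m$ for $q$ plus the total number of terms. The *width* of an instance is the largest number of literals in a term, and it is not restricted. CNF-SAT is the case $q=0$, with $F_0$ the negation of the given formula. Max-SAT and the satisfiability of AND–OR–AND circuits are also special cases. So the assumption that MAX-DNF has no algorithm with running time $2^{(1-\delta)n}(n+m)^{O(1)}$ is implied by CNF-SETH. The proofs for this section are in the appendix.

### 4.1 The Case of a Fixed Document Class

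**Theorem 2.** *Fix an admissible pair $(b,\sigma)$ and $\theta>0$. Suppose that optimized pattern discovery on $\mathcal D(b,\sigma)$ can be solved in time $\lambda(b,\sigma)^{\theta k}N^{O(1)}$. Then, for every $\theta'>\theta$, MAX-DNF can be solved in time $2^{\theta'n}(n+m)^{O(1)}$. If the assumed algorithm handles only samples with one positive and one negative document, the conclusion holds for CNF-SAT.*

In the two-document samples of the proof, every pattern has score $0$ or $2\psi(1/2)$, and classifies either both documents or exactly one correctly. The conclusion for CNF-SAT therefore also follows from an algorithm that approximates the score within any finite factor, or the maximum agreement within a factor below $2$, over the patterns of size at most $k$.

The same construction gives a coarser bound under a different assumption.

**Theorem 3.** *Assume $\mathrm{FPT}\ne\mathrm W[1]$, and let $h$ be a computable, nondecreasing and unbounded function with positive integer values. Then optimized pattern discovery cannot be solved in time $2^{k/h(k)}N^{O(1)}$, even for two unlabeled binary trees.*

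### 4.2 The Case of an Unbounded Alphabet

When the number of labels may grow with the data, as in [1], the reductions also apply to the factor $N$ and to the power of $b$.

**Theorem 4.** *Let the alphabet be unbounded and let $0<\delta<1$. Suppose that optimized pattern discovery can be solved*

1. *in time $O(\beta_b^kN^{1-\delta}+N^C)$, for some fixed finite $b\ge2$ and some constant $C$; or*
2. *in time $O(b^{k-2-\delta}N)$ or $O(N^{k-1-\delta})$, for some fixed $k\ge3$ and all $b$.*

*Then MAX-DNF can be solved in time $2^{(1-\delta')n}(n+m)^{O(1)}$ for some $\delta'>0$. If the assumed algorithm handles only samples with one positive and one negative document, the conclusion holds for CNF-SAT.*

Theorems 2 and 4 give the three consequences of CNF-SETH stated in the introduction.

## 5 Conclusion

When the branching factor or the alphabet is bounded, optimized pattern discovery for ordered trees can be solved in time $O(k^2\lambda(b,\sigma)^{k+1}N)$. Under CNF-SETH, no smaller base is possible for any admissible pair. In the setting of Abe *et al.*, the bound $O(k^{k+1}b^kN)$ becomes $O(\beta_b^{k-1}N)$, and under the same hypothesis no pruning rule or other method can lower its base in the worst case. For $1<\sigma<b<\infty$, the upper and lower bounds still meet at $\lambda(b,\sigma)$, but we have no closed form for this constant.

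## A Appendix: Proofs of Theorems 2–4

### A.1 From Assignments to Documents

An *encoding* of a MAX-DNF instance, with size bound $k\ge3$, consists of:

- a pattern $P_a$ of size $k$ for each assignment $a$, such that these patterns can be recognized, and $a$ recovered from $P_a$, in polynomial time;
- a family $\mathcal U$ of trees, called *carriers*;
- a family $\mathcal B$ of trees, called *blockers*;
- a family $\mathcal C(\tau)$ of trees for each term $\tau$.

We require four properties.

- **(E1)** Each $P_a$ occurs in a carrier and in no blocker.
- **(E2)** $P_a$ occurs in a member of $\mathcal C(\tau)$ if and only if $a$ satisfies $\tau$.
- **(E3)** Let $X$ be a piece of a carrier with $|X|\le k$ that is not isomorphic to any $P_a$. Then $X$ occurs in a blocker. If $X$ is a top piece, it occurs at the root of a blocker.
- **(E4)** The root of each $P_a$ has a label other than $1$, or it has two children, one of which again has two children.

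The *join* of a list of trees $A_1,\dots,A_t$ is built from a path $w_1,\dots,w_{2t}$ with root $w_1$. For each $i$, we attach a chain of $k$ new nodes below $w_{2i-1}$, to the left of $w_{2i}$. The root of $A_i$ becomes the only child of the lowest node of this chain. All new nodes have label $1$ and at most two children. The join of an empty list is a single node labeled $1$.

No new node with two children has a child with two children. By (E4), an occurrence of $P_a$ cannot be rooted at a new node. Hence *$P_a$ occurs in a join if and only if it occurs in one of the $A_i$*. This remains true if some of the $A_i$ are deleted and their chains are kept.

For a formula $F$, let $\mathcal C(F)$ be the union of the families $\mathcal C(\tau)$ over its terms. Let $D^+$ be the join of all trees in $\mathcal U$, $\mathcal B$ and $\mathcal C(F_0)$. Obtain $D^-$ from $D^+$ by deleting the carriers and keeping their chains. Put $H=q+1$. The *sample of the encoding* consists of:

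- $H$ positive copies of $D^+$;
- $H$ negative copies of $D^-$;
- for each $j=1,\dots,q$, one positive document, the join of $\mathcal C(F_j)$.

For $q=0$ there are exactly two documents. If the families contain $Z$ trees in all, each of size at most $L$, then
$$N=O\bigl((q+1)\,Z\,(L+k)\bigr). \tag{2}$$

**Lemma 4.** *An optimal pattern of size at most $k$ for the sample of an encoding yields a solution of the MAX-DNF instance in polynomial time.*

*Proof.* Every pattern that occurs in $D^-$ occurs in $D^+$. We first show that the patterns of size at most $k$ that occur in $D^+$ but not in $D^-$ are exactly the $P_a$ with $a$ feasible.

By (E1) and (E2), $P_a$ always occurs in $D^+$, and it occurs in $D^-$ exactly when $a$ satisfies $F_0$. Conversely, let $X$ be a piece of $D^+$ with $|X|\le k$ that does not occur in $D^-$. Then $X$ meets some carrier $U$.

Suppose that $X\not\subseteq U$. The chain above $U$ has $k$ nodes, so $X$ consists of a top piece of $U$ and the lowest $i$ nodes of that chain, for some $1\le i<k$. The top piece has fewer than $k$ nodes. By (E3), it occurs at the root of a blocker. Together with the lowest $i$ nodes of that blocker's chain, this gives an occurrence of $X$ in $D^-$, a contradiction. Hence $X\subseteq U$. By (E3), $X$ is isomorphic to some $P_a$, and $a$ is feasible by the previous paragraph.

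We now compare scores. Put $f(y)=\mathrm{cost}(y,H)$ for real $y\ge0$. This is a restriction of the perspective of $\psi$, so it is concave. It is also nonnegative on $[0,\infty)$, and hence nondecreasing. For $y<H$,
$$f(y)\le(y+H)\,\psi(1/2)<2H\psi(1/2)=f(H).$$
By concavity, $f$ is therefore strictly increasing on $[0,H]$.

Let $a$ be feasible, and let $y(a)\le q<H$ be the number of formulas among $F_1,\dots,F_q$ that it falsifies. The documents containing $P_a$ are all positive. The others are $H$ negative and $y(a)$ positive documents. Thus $Obj(P_a)=f(y(a))<f(H)$.

Any other pattern of size at most $k$ puts all copies of $D^+$ and $D^-$ on the same side. That side has $H$ negative and at least $H$ positive documents, so the score is at least $f(H)$.

Consequently, if a feasible assignment exists, every optimal pattern is $P_a$ for an optimal feasible $a$. If the returned pattern is not $P_a$ for a feasible $a$, then no feasible assignment exists. □

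### A.2 An Encoding for a Fixed Document Class

The next encoding stores almost $\log_2\lambda$ variables per pattern node when $s$ is large. For $u=0$ it needs no labels beyond those of the class.

**Lemma 5.** *Fix an admissible pair $(b,\sigma)$ and $s\ge3$, and put $r=\lfloor\log_2\rho(s)\rfloor\ge1$. Consider a MAX-DNF instance of width at most $w$. Let $u=0$ if $\sigma$ is finite, and let $u$ be any integer in $[0,n]$ otherwise. Then the instance has an encoding with*
$$k\le\frac{s+1}r\,(n-u)+3(s+1)$$
*whose sample lies in $\mathcal D(b,\sigma)$. The size of the sample and the time to construct it are at most $2^{u+rw}(n+m)^{O(1)}$, up to a constant factor depending on $b$, $\sigma$ and $s$.*

*Proof.* Fix a tree $W\in\mathcal D(b,\sigma)$ with $\rho(s)$ nonisomorphic top pieces of size $s$. After deleting unused nodes, we may assume that its height is less than $s$. Choose $2^r$ nonisomorphic top pieces $Q_c$ of size $s$, indexed by $c\in\{0,1\}^r$. Call a tree a *codeword* if it is isomorphic to one of them.

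Let $g=\max\{2,\lceil(n-u)/r\rceil\}$. After adding dummy variables, write an assignment as $a=(z,c_1,\dots,c_g)$, with $0\le z<2^u$ and $c_i\in\{0,1\}^r$.

Let $A_1,\dots,A_g$ be trees that are empty or have height less than $s$. Define $K_z(A_1,\dots,A_g)$ as follows. Take a path $v_0,\dots,v_{g+s}$, called the *spine*. Its root $v_0$ has label $z+1$, and its other nodes have label $1$. For each nonempty $A_i$, make the root of $A_i$ a child of $v_{i-1}$, to the left of $v_i$. The node $v_{g+s}$ is the unique deepest node. Put
$$P_a=K_z(Q_{c_1},\dots,Q_{c_g}),\qquad k=(g+1)(s+1).$$
The three families are as follows.

- The carriers are the trees $U_z=K_z(W,\dots,W)$.
- The blockers are of two kinds. One of the first kind is $U_z$ without $v_{g+s}$. One of the second kind is $U_z$ with one copy of $W$ replaced by $Y$, where $Y$ is empty, or is a top piece of $W$ of size at most $s$ that is not a codeword.
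- For a term $\tau$, let $I$ be the set of indices $i$ such that $\tau$ mentions a variable of $c_i$. For every choice of $z$ and $(c_i)_{i\in I}$ that satisfies $\tau$, the family $\mathcal C(\tau)$ contains $K_z(A_1,\dots,A_g)$, where $A_i=Q_{c_i}$ for $i\in I$ and $A_i=W$ otherwise.

We claim that $P_a$ occurs in $K_{z'}(A_1,\dots,A_g)$ if and only if $z=z'$ and every $Q_{c_i}$ occurs at the root of $A_i$. The condition is clearly sufficient. For necessity, both trees have height $g+s$ and a unique deepest node. An occurrence must therefore map the spine onto the spine, which gives $z=z'$. The root of $Q_{c_i}$ must then go to a child of $v_{i-1}$ other than $v_i$, that is, to the root of $A_i$.

A tree of size at most $s$ contains $Q_c$ only if it is isomorphic to $Q_c$. The claim thus gives (E2), and shows that $P_a$ occurs in $U_z$ and in no blocker of the second kind. Blockers of the first kind have smaller height than $P_a$. This proves (E1). Property (E4) holds because $g\ge2$.

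For (E3), let $X$ be a piece of $U_z$ with $|X|\le k$. Each blocker with index $z$ is a top piece of $U_z$. It suffices to show that $X$ is a subset of one of these blockers or is isomorphic to some $P_a$.

If $X$ misses $v_{g+s}$, or is disjoint from one of the copies of $W$, it is a subset of a blocker. Otherwise, by connectivity, $X$ contains the whole spine and meets the $i$-th copy of $W$ in a top piece $Y_i$. If some $Y_i$ has size at most $s$ and is not a codeword, then $X$ is again a subset of a blocker. In the remaining case, every $Y_i$ has size at least $s$. The spine has $g+s+1$ nodes and $k=gs+g+s+1$, so every $Y_i$ has size exactly $s$ and is a codeword. Hence $X$ is isomorphic to some $P_a$.

The families contain $O(2^u(g+m2^{rw}))$ trees, each of size $O(g)$, and can be listed directly. The size bound follows from Eq. (2). The bound on $k$ follows from $g\le(n-u)/r+2$. □

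### A.3 Removing the Bound on the Width

The factor $2^{rw}$ in Lemma 5 is polynomial when the width is logarithmic. Schuler's branching argument [17] reduces the general case to this one. We give it in the form needed for MAX-DNF.

**Lemma 6.** *Let $c>1$. If MAX-DNF instances of width at most $w$ can be solved, for all $w$, in time $c^n2^{O(w)}(n+m)^{O(1)}$, then all instances can be solved in time $c^n(n+m)^{O(1)}$. The same holds within the instances with $q=0$.*

*Proof.* Remove contradictory terms and repeated literals, and put $w=\lceil\log_c(2m+2)\rceil$. Call a term *long* if it has more than $w$ literals. While there is a long term, take the first one, say $\tau$. Let $\tau'$ be the conjunction of its first $w$ literals, and branch into two instances.

- *Exclude $\tau'$:* delete $\tau$ from its formula and add $\tau'$ to $F_0$.
- *Substitute $\tau'$:* fix its $w$ variables so that it is true, and simplify all formulas.

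The first instance represents the feasible assignments that falsify $\tau'$, and the second those that satisfy it. The values of $F_1,\dots,F_q$ on these assignments are preserved. It therefore suffices to solve the instances at the leaves, which have width at most $w$, and to take the best answer.

Neither step changes $q$, or increases the number of terms or of long terms. An exclusion decreases the number of long terms. A leaf reached by exactly $i$ substitutions is determined by the number of exclusions immediately preceding each of them. So there are at most $(m+1)^i$ such leaves, and each has $n-iw\ge0$ variables. By the choice of $w$,
$$\sum_i(m+1)^i\,c^{\,n-iw}\le c^n\sum_i2^{-i}\le2c^n .$$
This sum bounds the number of leaves. Up to the factor $2^{O(w)}(n+m)^{O(1)}=(n+m)^{O(1)}$, it also bounds the time spent on them. The branching tree has depth at most $n+m$, so its inner nodes cost only a further polynomial factor. □

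### A.4 Proofs of the Theorems

*Proof of Theorem 2.* By Lemma 1, the ratio $r/(s+1)$ in Lemma 5 tends to $\log_2\lambda$ as $s$ grows. Fix $s$ with $\theta(s+1)\log_2\lambda\le\theta'r$.

Apply Lemma 5 with $u=0$ to an instance of width at most $w$. Then $\lambda^{\theta k}=O(2^{\theta'n})$ and $N\le2^{O(w)}(n+m)^{O(1)}$. By Lemma 4, the assumed algorithm solves the instance in time $2^{\theta'n}2^{O(w)}(n+m)^{O(1)}$. Lemma 6 with $c=2^{\theta'}$ removes the dependence on $w$. If $q=0$, every sample has one positive and one negative document. □

*Proof of Theorem 3.* We use the rescaling argument of Cai and Juedes [3], as in [12]. Suppose that we seek a clique of size $\kappa\le\nu$ in a graph with $\nu\ge2$ vertices. Take $\kappa$ groups of $\lceil\log_2\nu\rceil$ variables to name its vertices. Add a clause forbidding each unused name in a group, and a clause forbidding each pair of equal or nonadjacent vertices in two groups. The formula has $\nu^{O(1)}$ clauses, each of width at most $2\lceil\log_2\nu\rceil$.

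Apply Lemma 5 with $(b,\sigma)=(2,1)$, $s=3$ and $u=0$. It gives two documents with $N=\nu^{O(1)}$ and $k\le c\kappa\log_2\nu$, for an absolute constant $c$. If $h(k)\ge c\kappa$, then $2^{k/h(k)}\le\nu$. Otherwise $k$ is bounded by a computable function of $\kappa$. By Lemma 4, an algorithm with the stated running time would decide CLIQUE in fixed-parameter time. □

*Proof of Theorem 4.* (1) We may assume $C\ge1$. Put $\alpha=1/(2C)$. Since $\lambda(b,\infty)=\beta_b$, we can fix $s$ with
$$(s+1)\log_2\beta_b\le(1+\alpha\delta/2)\,r .$$
Apply Lemma 5 with $u=\lfloor\alpha n\rfloor$. Up to factors $2^{O(w)}(n+m)^{O(1)}$, we have $N\le2^{\alpha n}$. So both $N^C$ and the construction time are at most $2^{n/2}$, up to such factors. In the same sense, the binary exponent of $\beta_b^kN^{1-\delta}$ is at most
$$(1+\alpha\delta/2)(1-\alpha)\,n+\alpha(1-\delta)\,n\le(1-\alpha\delta/2)\,n .$$
Lemmas 4 and 6 give the conclusion with $\delta'=\alpha\delta/2$.

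(2) The branching factor is at most $N$, so it suffices to consider the time bound $O(N^{k-1-\delta})$. Put $g=k-1\ge2$ and $r=\lceil n/g\rceil$. After adding dummy variables, write $a=(c_1,\dots,c_g)$ with $c_i\in\{0,1\}^r$. We use the following encoding.

- The only carrier $U$ is a root labeled $2$ with one leaf child for each pair $(i,c)$, where $1\le i\le g$ and $c\in\{0,1\}^r$. The leaves are in lexicographic order and have distinct labels greater than $2$.
- The pattern $P_a$ is the top piece of $U$ with the leaves $(1,c_1),\dots,(g,c_g)$.
- For each $i$ there is one blocker, obtained from $U$ by deleting all leaves $(i,c)$.
- The family $\mathcal C(\tau)$ has one member. It is the top piece of $U$ that keeps $(i,c)$ exactly when $c$ satisfies all literals of $\tau$ on the $i$-th group of variables.

Properties (E1) and (E2) hold because the labels are distinct, and (E4) holds because the root has label $2$. A piece of $U$ that lies in no blocker contains a leaf from each of the $g\ge2$ groups, and hence also the root. If it has at most $k=g+1$ nodes, it equals some $P_a$. This proves (E3).

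By Eq. (2), the size of the sample and its construction time are at most $2^{n/g}(n+m)^{O(1)}$, whatever the width. By Lemma 4, the assumed algorithm solves MAX-DNF in time $2^{(1-\delta/g)n}(n+m)^{O(1)}$.

In both parts, the samples have one positive and one negative document when $q=0$. □
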